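\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Golden Ratio Proximal ADMM\\ with Norm Independent Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Soe and Vetrivel that the golden ratio proximal ADMM (GrpADMM) converges when its step-sizes are computed without the norm of the constraint matrix. The proof adds three differences of the Lagrangian and checks that one $3\times3$ matrix is positive definite. It treats their decreasing, extended and non-decreasing algorithms together, with no case distinction, and it allows larger steps in all three. The ergodic and pointwise orders of convergence follow. As a supplement, we show that the averaging parameter may be any number greater than one, which answers a question in their paper.
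\end{abstract}

\section{Introduction}

This paper concerns the two-block convex program
\begin{equation}\label{eq:model}
\min_{x\in\R^q,\;w\in\R^p}\ \Phi(x,w):=g(x)+f(w)\quad\text{subject to}\quad Ax+Bw=b.
\end{equation}
The data are proper closed convex functions $g$ and $f$, matrices $A\in\R^{m\times q}$ and $B\in\R^{m\times p}$, and a vector $b\in\R^m$. Soe and Vetrivel \cite{SV} introduced three versions of GrpADMM that solve \eqref{eq:model} without knowing $\|A\|$. Their main result is that the iterates converge to a saddle point of the Lagrangian. This is \cite[Theorem 4.1]{SV} for the basic algorithm, and \cite[Theorems 4.4 and 5.1]{SV} for the other two. We obtain all three from Lemma~\ref{lem:descent} and Theorem~\ref{thm:main} below.

\section{Preliminaries and assumptions}

For a symmetric positive definite matrix $P$, written $P\succ0$, put $\ip{a}{a'}_P:=a^\top Pa'$ and $\|a\|_P^2:=\ip{a}{a}_P$. Its least eigenvalue is $\lambda_{\min}(P)$. The golden ratio is $\varphi:=(1+\sqrt5)/2$. The Lagrangian of \eqref{eq:model} is
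\[
\LL(x,w,y):=\Phi(x,w)+\ip{y}{Ax+Bw-b},
\]
and its saddle points are the solutions of
\begin{equation}\label{eq:kkt}
0\in\partial g(x)+A^\top y,\qquad 0\in\partial f(w)+B^\top y,\qquad Ax+Bw=b.
\end{equation}

\begin{assumption}\label{ass}
The function $\LL$ has a saddle point.
\end{assumption}

This is among the hypotheses of each of the three theorems of \cite{SV}, and it is in force throughout. Let $\Phi^\star$ be the optimal value of \eqref{eq:model}. A saddle point $(\bar x,\bar w,\bar y)$ satisfies
\begin{equation}\label{eq:saddle}
\LL(\bar x,\bar w,y)=\Phi^\star\le\LL(x,w,\bar y)\qquad\text{for all }x,w,y.
\end{equation}

We need two elementary facts. First, $\partial g$ and $\partial f$ have closed graphs, by lower semicontinuity. Second, if $\alpha>0$ and $a^+=a+\alpha d$, then expanding $\|a^+-\bar a\|_P^2$ gives
\begin{equation}\label{eq:square}
2\ip{d}{\bar a-(a+d)}_P=\frac1\alpha\bigl(\|a-\bar a\|_P^2-\|a^+-\bar a\|_P^2\bigr)-(2-\alpha)\|d\|_P^2 .
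\end{equation}

\section{Literature review}

Golden ratio averaging is due to Malitsky \cite{Mal}, who used it for variational inequalities. Chang and Yang \cite{CY1} carried it over to primal--dual splitting, and Chen, Gu and Yang \cite{CGY} to the proximal ADMM. Fix $S,T\succ0$, $\beta>0$, $\psi>1$ and a starting point $(x_0,w_0,y_0)$, and let $u_0=x_0$. With step-sizes $\tau_k>0$ and weights $t_k>0$, the iteration for $k\ge1$ reads
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
u_k&=u_{k-1}+\bigl(1-\tfrac1\psi\bigr)(x_{k-1}-u_{k-1}),\\
x_k&=\argmin_x\Bigl\{g(x)+\ip{y_{k-1}}{Ax}+\tfrac1{2\tau_{k-1}}\|x-u_k\|_S^2\Bigr\},\\
w_k&=\argmin_w\Bigl\{\LL(x_k,w,y_{k-1})+\tfrac{\beta\tau_k}2\|Ax_k+Bw-b\|^2+\tfrac{t_k}{2\tau_k}\|w-w_{k-1}\|_T^2\Bigr\},\\
y_k&=y_{k-1}+\beta\tau_k(Ax_k+Bw_k-b).
\end{aligned}
\right.
\end{equation}
Both subproblems are strongly convex, so the iterates are well defined. In \cite{CGY} the step-size is constant and is restricted in terms of $\|A\|$. In \cite{SV}, which builds on \cite{STV1}, it is computed from $x_k-x_{k-1}$.

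The analysis in \cite{SV} turns the inner products into squared norms and then makes the coefficient of each remainder term nonpositive. The same pattern appears in the later work \cite{SV2}. One of the sign conditions is $\psi-1-1/\psi\le0$, that is, $\psi\le\varphi$. To reach $\psi<1+\sqrt3$, a range found by Chang and Yang \cite{CY2} for constant steps, \cite{SV} gives a second argument with two cases and two auxiliary lemmas. The non-decreasing rule needs a further descent lemma, together with a proof that the step is reduced only finitely often. For variational inequalities, ranges beyond $\varphi$ are obtained in \cite{ABM,STV2}. The proof in \cite{STV2} avoids the golden ratio sign condition by adding a term to the energy and tuning a Young inequality.

For \eqref{eq:scheme}, neither the separate sign conditions nor such tuning is needed. Our contributions are as follows.
\begin{itemize}
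\item In Section~\ref{sec:main} we read the optimality conditions at the staggered point $(x_{k+1},w_k,y_k)$. There they form a single subgradient of the Lagrangian, so no bilinear terms have to be rearranged. We then keep the remainder as one quadratic form. It is positive definite for a constant step, and hence also for steps that converge.
\item In Section~\ref{sec:nondec} we check in a few lines that the same theorem applies to the non-decreasing rule.
\item In Section~\ref{sec:psi}, which the preceding proofs do not use, we admit every $\psi>1$.
\end{itemize}

The energy in Section~\ref{sec:main}, and the choice of points at which convexity is applied, are taken from \cite{SV} and go back to \cite{Mal,CY1,CGY}. The constant $c_\psi$ below comes from \cite{CY2}. Identity \eqref{eq:square} is standard for relaxed proximal point methods \cite{EB,HY}, and certifying descent by a small matrix inequality is a familiar technique; see, e.g., \cite{LRP}. What we add is the shorter route from these ingredients to convergence. No result of these papers is used in our proofs.

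\section{Main results}\label{sec:main}

We scale the local estimate of $\|A\|$ used in \cite{SV} by setting
\[
\ell_k:=\sqrt{\frac{\beta}{\lambda_{\min}(S)}}\;\frac{\|A(x_k-x_{k-1})\|}{\|x_k-x_{k-1}\|},
\]
with $\ell_k:=0$ if $x_k=x_{k-1}$. The sequence $(\ell_k)$ is bounded by some $\bar\ell>0$, and
\begin{equation}\label{eq:ell}
\sqrt\beta\,\|A(x_k-x_{k-1})\|\le\ell_k\|x_k-x_{k-1}\|_S .
\end{equation}
We also put
\[
c_\psi:=2\psi-\frac{\psi^3}{\psi+1}=\frac{\psi(2+2\psi-\psi^2)}{\psi+1}.
\]

\begin{algo}[Decreasing step-sizes {\cite[Algorithms 1 and 2]{SV}}]\label{alg:dec}
Choose $\tau_0,\mu>0$. Run \eqref{eq:scheme} with
\[
\tau_k=\min\{\tau_{k-1},\,\mu/\ell_k\},\qquad t_k=\tau_k,\qquad\text{where }\mu/0:=+\infty .
\]
\end{algo}

\begin{remark}\label{rem:H}
These steps do not increase, are at least $\min\{\tau_0,\mu/\bar\ell\}$, and satisfy $\tau_k\ell_k\le\mu$. Hence
\begin{equation}\label{eq:H}
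\tau_k\to\tau_\infty\in(0,\infty),\qquad t_k\downarrow t_\infty>0,\qquad \limsup_{k\to\infty}\tau_k\ell_k\le\mu, \tag{H}
\end{equation}
where $\downarrow$ allows equal consecutive terms. The convergence proof uses nothing else about the rule.
\end{remark}

\begin{remark}\label{rem:range}
Our condition on the parameters is $\mu^2<c_\psi$. Theorem 4.4 of \cite{SV} assumes $\psi<1+\sqrt3$ and $\mu<c_\psi/2$, which implies ours because then $0<c_\psi<3$. Theorem 4.1 of \cite{SV} assumes $\psi\le\varphi$ and $\mu<\psi/2$. This is a special case of the former, since $c_\psi-\psi=\psi(1+\psi-\psi^2)/(\psi+1)\ge0$ for $\psi\le\varphi$. At $\psi=\varphi$, the bound on $\mu$ rises from $\varphi/2\approx0.81$ to $\sqrt\varphi\approx1.27$.
\end{remark}

Write $\theta_k:=\tau_k/\tau_{k-1}$ and
\[
d_k:=x_{k+1}-u_{k+1},\qquad e_k:=x_{k+1}-x_k,\qquad v_k:=w_k-w_{k-1},\qquad s_k:=y_k-y_{k-1}.
\]
The first line of \eqref{eq:scheme} gives
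\begin{equation}\label{eq:de}
d_{k-1}=\psi(x_k-u_{k+1})=\psi(d_k-e_k),
\end{equation}
and the optimality conditions of the two subproblems are
\begin{equation}\label{eq:opt}
-\frac1{\tau_k}Sd_k\in\partial g(x_{k+1})+A^\top y_k,\qquad
-\frac{t_k}{\tau_k}Tv_k\in\partial f(w_k)+B^\top y_k .
\end{equation}
Given a saddle point $(\bar x,\bar w,\bar y)$, define the gap $G_k:=\LL(x_k,w_k,\bar y)-\Phi^\star\ge0$ and the energy
\[
E_k:=\frac{\psi}{\psi-1}\|u_{k+1}-\bar x\|_S^2+t_k\|w_{k-1}-\bar w\|_T^2+\frac1\beta\|y_{k-1}-\bar y\|^2 .
\]

\begin{lemma}\label{lem:descent}
Suppose that \eqref{eq:H} holds and $\mu^2<c_\psi$. There are $\varepsilon>0$ and $k_1$ such that, for every saddle point and all $k\ge k_1$,
\begin{equation}\label{eq:descent}
2\tau_kG_k+\varepsilon\bigl(\|d_k\|^2+\|v_k\|^2+\|s_k\|^2\bigr)\le E_k-E_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
We split $\tau_kG_k$ into three differences:
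\begin{subequations}\label{eq:three}
\begin{align}
\tau_k\bigl[\LL(x_{k+1},w_k,y_k)-\Phi^\star\bigr]&\le\ip{d_k}{\bar x-x_{k+1}}_S+t_k\ip{v_k}{\bar w-w_k}_T,\label{eq:a}\\
\tau_k\bigl[\LL(x_k,w_k,y_k)-\LL(x_{k+1},w_k,y_k)\bigr]&\le\theta_k\ip{d_{k-1}}{e_k}_S-\tau_k\ip{s_k}{Ae_k},\label{eq:b}\\
\tau_k\bigl[\LL(x_k,w_k,\bar y)-\LL(x_k,w_k,y_k)\bigr]&=\tfrac1\beta\ip{s_k}{\bar y-y_k}.\label{eq:c}
\end{align}
\end{subequations}
Line \eqref{eq:a} holds because \eqref{eq:opt} gives a subgradient of $\LL(\cdot,\cdot,y_k)$ at $(x_{k+1},w_k)$, and $\LL(\bar x,\bar w,y_k)=\Phi^\star$. Line \eqref{eq:b} holds because, by the first inclusion of \eqref{eq:opt} at index $k-1$, the vector $A^\top s_k-Sd_{k-1}/\tau_{k-1}$ is a subgradient of $\LL(\cdot,w_k,y_k)$ at $x_k$. Line \eqref{eq:c} is the multiplier update.

Add the three lines and multiply by $2$. In \eqref{eq:a} and \eqref{eq:c}, apply \eqref{eq:square} with $\alpha=1-1/\psi$ for $d_k$ and with $\alpha=1$ for $v_k$ and $s_k$. In \eqref{eq:b}, substitute \eqref{eq:de}. Since $t_{k+1}\le t_k$, the result is
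\begin{equation}\label{eq:sum}
2\tau_kG_k+t_k\|v_k\|_T^2+Q_k\le E_k-E_{k+1},
\end{equation}
where
\[
Q_k:=\bigl(1+\tfrac1\psi\bigr)\|d_k\|_S^2-2\psi\theta_k\ip{d_k-e_k}{e_k}_S+2\tau_k\ip{s_k}{Ae_k}+\tfrac1\beta\|s_k\|^2 .
\]
Let $\mu_k:=\max\{\mu,\tau_k\ell_{k+1}\}$. By the Cauchy--Schwarz inequality and \eqref{eq:ell},
\[
Q_k\ge\zeta^\top M_k\zeta,\qquad
\zeta:=\begin{pmatrix}\|d_k\|_S\\ \|e_k\|_S\\ \|s_k\|/\sqrt\beta\end{pmatrix},\qquad
M_k:=\begin{pmatrix}1+\frac1\psi&-\psi\theta_k&0\\ -\psi\theta_k&2\psi\theta_k&-\mu_k\\ 0&-\mu_k&1\end{pmatrix}.
\]
By \eqref{eq:H}, $\theta_k\to1$ and $\mu_k\to\mu$. The limit of $M_k$ has leading principal minors
\[
1+\tfrac1\psi,\qquad \bigl(1+\tfrac1\psi\bigr)c_\psi,\qquad \bigl(1+\tfrac1\psi\bigr)(c_\psi-\mu^2),
\]
so it is positive definite. Hence $\lambda_{\min}(M_k)$ exceeds a fixed positive number for all large $k$. As $t_k\ge t_\infty>0$ and $S,T\succ0$, \eqref{eq:sum} gives \eqref{eq:descent}.
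\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\psi>1$ and $\mu^2<c_\psi$. If $(x_k,w_k,y_k)$ is generated by Algorithm~\ref{alg:dec}, or by any instance of \eqref{eq:scheme} satisfying \eqref{eq:H}, then it converges to a saddle point of $\LL$.
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, the sequence $z_k:=(u_{k+1},w_{k-1},y_{k-1})$ is bounded, and
\begin{equation}\label{eq:close}
(x_{k+1},w_k,y_k)-z_k=(d_k,v_k,s_k)\to0 .
\end{equation}
Then $e_k\to0$ by \eqref{eq:de}, so $Ax_{k+1}+Bw_k-b=Ae_k+s_k/(\beta\tau_k)\to0$. Let $z^\ast$ be the limit of a subsequence of $(z_k)$. Passing to the limit along this subsequence, here and in \eqref{eq:opt}, shows that $z^\ast$ solves \eqref{eq:kkt}.

Now form $E_k$ with the saddle point $z^\ast$. It is nonincreasing for $k\ge k_1$ and tends to $0$ along the subsequence, so $E_k\to0$. Thus $z_k\to z^\ast$, and \eqref{eq:close} gives $(x_k,w_k,y_k)\to z^\ast$.
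\end{proof}

By Remark~\ref{rem:range}, this proves Theorems 4.1 and 4.4 of \cite{SV} in full.

\subsection{Ergodic and pointwise rates}

Inequality \eqref{eq:descent} also yields the orders of convergence in \cite[Theorems 4.2 and 4.3]{SV}; we do not track the constants. Fix any $k_0\ge1$ and let $N':=N-k_0+1$. Let $(\tilde x_N,\tilde w_N)$ be the arithmetic mean of $(x_k,w_k)$ over $k_0\le k\le N$, and put
\[
\mathcal R_k:=\|Ax_k+Bw_k-b\|^2+\operatorname{dist}^2\bigl(0,\partial g(x_k)+A^\top y_k\bigr)+\operatorname{dist}^2\bigl(0,\partial f(w_k)+B^\top y_k\bigr).
\]

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:main}, $\min_{k_0\le k\le N}(G_k+\mathcal R_k)=O(1/N')$. If moreover $\sum_k|\tau_{k+1}-\tau_k|<\infty$, as is the case for Algorithm~\ref{alg:dec}, then
\[
|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|=O(1/N'),\qquad \|A\tilde x_N+B\tilde w_N-b\|=O(1/N').
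\]
\end{corollary}

\begin{proof}
By \eqref{eq:opt} and the multiplier update, $\mathcal R_k=O(\|d_{k-1}\|^2+\|v_k\|^2+\|s_k\|^2)$. Summing \eqref{eq:descent} therefore gives $\sum_k(G_k+\mathcal R_k)<\infty$, which proves the first claim. Next, summation by parts gives
\[
\beta N'(A\tilde x_N+B\tilde w_N-b)=\sum_{k=k_0}^N\frac{s_k}{\tau_k}
=\frac{y_N}{\tau_N}-\frac{y_{k_0-1}}{\tau_{k_0}}+\sum_{k=k_0}^{N-1}\frac{\tau_{k+1}-\tau_k}{\tau_k\tau_{k+1}}\,y_k ,
\]
and the right-hand side is bounded in $N$. This is the feasibility bound. The objective bound follows from it, since by \eqref{eq:saddle} and convexity
\[
0\le\Phi(\tilde x_N,\tilde w_N)-\Phi^\star+\ip{\bar y}{A\tilde x_N+B\tilde w_N-b}\le\frac1{N'}\sum_{k\ge k_0}G_k .\qedhere
\]
\end{proof}

\section{The non-decreasing step-size strategy}\label{sec:nondec}

The third algorithm of \cite{SV} lets the steps grow. We only have to verify \eqref{eq:H} for it.

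\begin{algo}[Non-decreasing rule {\cite[Algorithm 3]{SV}}]\label{alg:inc}
Choose $\tau_0>0$, $0<r_1<r$, and numbers $a_k\ge1$ with $\prod_ka_k<\infty$. Run \eqref{eq:scheme} with
\[
\tau_k=\begin{cases}r_1/\ell_k&\text{if }\tau_{k-1}\ell_k>r,\\ a_k\tau_{k-1}&\text{otherwise,}\end{cases}
\qquad t_k=1/\beta .
\]
\end{algo}

\begin{theorem}\label{thm:inc}
Algorithm~\ref{alg:inc} satisfies \eqref{eq:H} with $\mu=r$, and $\sum_k|\tau_{k+1}-\tau_k|<\infty$. Consequently, if $r^2<c_\psi$, its iterates converge to a saddle point of $\LL$, with the rates of Corollary~\ref{cor:rates}.
\end{theorem}

\begin{proof}
In either branch,
\[
\min\{\tau_{k-1},r_1/\bar\ell\}\le\tau_k\le a_k\tau_{k-1},\qquad \tau_k\ell_k\le a_kr .
\]
Thus $\tau_k/(a_1\cdots a_k)$ is nonincreasing, and $(\tau_k)$ is a product of two bounded monotone sequences. It therefore has bounded variation, and its limit is at least $\min\{\tau_0,r_1/\bar\ell\}$. Finally, $a_k\to1$ gives $\limsup_k\tau_k\ell_k\le r$.
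\end{proof}

In \cite{SV} one has $a_k=\rho+\xi_{k-1}$, $\psi<\varphi$ and $r<\rho/2\le(\psi^{-1}+\psi^{-2})/2$. Then $r^2<1<\psi\le c_\psi$, so Theorem~\ref{thm:inc} contains both parts of \cite[Theorem 5.1]{SV}.

\section{Extension to every $\psi>1$}\label{sec:psi}

The conclusion of \cite{SV} asks whether $\psi$ can be taken beyond $1+\sqrt3$. For variational inequalities, Malitsky's method can diverge for every constant step once $\psi\ge3$ \cite[Example 2.5]{STV2}. GrpADMM has no such threshold. In Lemma~\ref{lem:descent} we compared the staggered point with iterate $k$. It can also be compared with iterate $k+1$, and we now average the two comparisons. The term $\|d_{k-1}\|_S^2$ in the energy below is borrowed from \cite{STV2}.

\begin{theorem}\label{thm:psi}
Let Assumption~\ref{ass} hold, and let $\psi>1$ be arbitrary. If \eqref{eq:H} holds with $\mu^2<4\psi/(\psi+1)^2$, then the iterates of \eqref{eq:scheme} converge to a saddle point of $\LL$. This applies to Algorithm~\ref{alg:dec}, and to Algorithm~\ref{alg:inc} with $\mu=r$.
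\end{theorem}

\begin{proof}
Put $\gamma:=1/\psi$ and $h_k:=\beta\tau_kAe_k$, so that $\|h_k\|^2\le\beta\mu_k^2\|e_k\|_S^2$. Let $P_k$ and $Y_k$ be the right-hand sides of \eqref{eq:a} and \eqref{eq:c}. The second inclusion of \eqref{eq:opt} at index $k+1$ gives
\[
\LL(x_{k+1},w_{k+1},y_{k+1})\le\LL(x_{k+1},w_k,y_{k+1})=\LL(x_{k+1},w_k,y_k)+\frac{\ip{s_{k+1}}{s_k+h_k}}{\beta\tau_k}.
\]
Combine this with \eqref{eq:a}, with \eqref{eq:c} at index $k+1$, and with $G_{k+1}\ge0$. This gives the first inequality below. The second follows from \eqref{eq:three} and $G_k\ge0$:
\begin{align}
0&\le P_k+\frac{\tau_k}{\tau_{k+1}}Y_{k+1}+\frac1\beta\ip{s_{k+1}}{s_k+h_k},\label{eq:fwd}\\
0&\le P_k+Y_k+\theta_k\ip{d_{k-1}}{e_k}_S-\frac1\beta\ip{s_k}{h_k}.\label{eq:bwd}
\end{align}

Let $\omega\in(\frac12,1)$, to be fixed below, and set $\omega_k:=1-(1-\omega)\tau_\infty/\tau_k$. Then $\omega_k\to\omega$ and $(1-\omega_k)\tau_k/\tau_{k+1}=1-\omega_{k+1}$. Let $\kappa:=\frac12-\frac14\mu^2(1-\gamma^2)$, which is positive since $\mu<1$, and define
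\[
V_k:=E_k+\frac{1-\omega_k}\beta\bigl(\|y_k-\bar y\|^2-\|y_{k-1}-\bar y\|^2\bigr)+\kappa\|d_{k-1}\|_S^2 .
\]
For large $k$ we have $\omega_k\in(\frac12,1)$, and so $V_k\ge E_k/2$. Multiply \eqref{eq:fwd} by $2(1-\omega_k)$ and \eqref{eq:bwd} by $2\omega_k$, add, and apply \eqref{eq:square} to $P_k$, $Y_k$ and $Y_{k+1}$. This gives $V_k-V_{k+1}\ge t_k\|v_k\|_T^2+Q_k'$, where
\begin{align*}
Q_k':={}&(1+\gamma-\kappa)\|d_k\|_S^2+\kappa\|d_{k-1}\|_S^2-2\omega_k\theta_k\ip{d_{k-1}}{e_k}_S\\
&+\frac1\beta\Bigl[\omega_k\|s_k\|^2+2\omega_k\ip{s_k}{h_k}+(1-\omega_{k+1})\|s_{k+1}\|^2-2(1-\omega_k)\ip{s_{k+1}}{s_k+h_k}\Bigr].
\end{align*}

Let $D_k:=\|d_k\|_S^2+\|d_{k-1}\|_S^2$ and $N_k:=D_k+\|s_k\|^2+\|s_{k+1}\|^2$. Since $e_k=d_k-\gamma d_{k-1}$, both $\|e_k\|_S^2$ and $\|h_k\|^2$ are $O(D_k)$. Replacing $\omega_k$, $\omega_{k+1}$, $\theta_k$ and $\mu_k$ by their limits therefore costs only $o(1)N_k$. After this replacement the square bracket equals
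\[
(2\omega-1)\|s_k+h_k\|^2+(1-\omega)\|s_{k+1}-s_k-h_k\|^2-\omega\|h_k\|^2 .
\]
Hence
\begin{equation}\label{eq:Qprime}
Q_k'\ge X_k(\omega)+\frac{2\omega-1}\beta\|s_k+h_k\|^2+\frac{1-\omega}\beta\|s_{k+1}-s_k-h_k\|^2-o(1)N_k,
\end{equation}
where
\[
X_k(\omega):=(1+\gamma-\kappa)\|d_k\|_S^2+\kappa\|d_{k-1}\|_S^2-\omega\bigl(2\ip{d_{k-1}}{e_k}_S+\mu^2\|e_k\|_S^2\bigr).
\]
From $2|\ip{d_{k-1}}{d_k}_S|\le D_k$ we obtain
\[
2\ip{d_{k-1}}{e_k}_S\le D_k-2\gamma\|d_{k-1}\|_S^2,\qquad
\|e_k\|_S^2\le(1+\gamma)\bigl(\|d_k\|_S^2+\gamma\|d_{k-1}\|_S^2\bigr).
\]
It follows that $X_k(\frac12)\ge\delta D_k$, where $\delta:=\gamma-\frac14\mu^2(1+\gamma)^2$ is positive by hypothesis. Moreover, $|X_k(\omega)-X_k(\frac12)|\le C(\omega-\frac12)D_k$ with $C$ depending only on $\psi$ and $\mu$. Fix $\omega>\frac12$ so close to $\frac12$ that $X_k(\omega)\ge\delta D_k/2$ for all $k$.

As $\|h_k\|^2=O(D_k)$, the first three terms on the right of \eqref{eq:Qprime} add up to at least a fixed positive multiple of $N_k$. Thus, for some $\varepsilon>0$ and all large $k$,
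\[
\varepsilon\bigl(N_k+\|v_k\|^2\bigr)\le V_k-V_{k+1}.
\]
In particular $(E_k)$ is bounded, $(d_k,v_k,s_k)\to0$, and $V_k-E_k\to0$. The proof of Theorem~\ref{thm:main} now applies with $V_k$ in place of $E_k$.
\end{proof}

\section{Conclusion}

The three convergence theorems of \cite{SV} follow from one descent inequality. The step-size rule enters only through \eqref{eq:H}, and the restriction on the parameters only through the sign of $c_\psi-\mu^2$. The golden ratio plays no part in the argument, and a second comparison of Lagrangian values removes the upper bound on $\psi$. We do not claim that either of our bounds on $\mu$ is sharp.

\end{document}
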